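# Same Rules, Less Data: When Even-Handed Regulation Permits Market Entry

Claude

*Autonomous unpublished manuscript*

## Abstract

Safety scrutiny can let a new company with finite data match an incumbent with infinite data. The known mechanism holds the new company to a weaker standard, and the data it needs grows without bound as the two standards meet. We ask when entry is possible if both companies face the same rules and may deploy only safe models. We study binary prediction under an arbitrary, possibly noisy, data distribution. A regulator who knows which models are safe, but does not know the distribution, publishes one randomly drawn menu of products and fees that costs consumers at most $\varepsilon$.

For small $\varepsilon$ and $\delta$, we prove that a finite-data entrant can match an infinite-data incumbent with probability $1-\delta$ if and only if the safe class has finite Littlestone dimension $d$. For every class, the data required is at least $\Omega(d^2/(\varepsilon\delta)^2)$ and at most $\tilde O(d^4/(\varepsilon\delta)^2)$, and both exponents of $d$ are attained. We also show that the best such regulation reduces the incumbent's expected advantage to $\Theta(d/(\varepsilon N))$ once the entrant has $N\ge d^2/\varepsilon^2$ data points. Without regulation, this advantage is $\Omega(N^{-1/2})$.

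## 1 Introduction

Companies that sell machine learning models compete on the quality of their predictions, and quality improves with data. An established company can therefore hold a lead that a newcomer cannot close. Regulators who are concerned about this lead are usually also concerned about the safety of deployed models, and a rule written for one purpose affects the other.

Jagadeesan, Jordan, and Steinhardt [2024] identified one such effect. In their regression marketplace, the incumbent faces a stricter safety constraint than the entrant. The constraint costs the incumbent some performance, so the entrant can match it with finite data even if the incumbent's data is unlimited. However, the entrant gains because it is allowed to be less safe, and the amount of data it needs diverges as the two constraints approach each other.

This leaves open whether unequal treatment is necessary. Under a common rule, the incumbent can always copy the entrant's choice, so the most that the entrant can hope for is a tie. Even a tie seems out of reach, since the incumbent can exploit distinctions that no finite sample reveals.

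In this work, we determine when a common rule can produce a tie at little cost to consumers. The answer is governed by the Littlestone dimension, the parameter that characterizes online learning.

**Model and results.** We consider binary prediction with a countable class $H$ of safe models (Section 2). The regulator publishes a *standard*: a menu of lotteries over $H$, each with a fee. The standard may be drawn at random, cannot depend on the data distribution, and may raise the best available loss by at most $\varepsilon$. The incumbent knows the distribution and picks the best product on the menu. The *market-entry threshold* $N_E^*$ is the number of samples that the entrant needs to do equally well with probability $1-\delta$, in the worst case over distributions, under the best policy. We take $\varepsilon\le1/16$ and $\delta\le1/20$.

As a warmup, we show that small random fees permit entry when $H$ is finite (Section 3; Theorem 1).

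Our main result applies to every class, including infinite ones (Section 4.2; Theorem 3). If $H$ has Littlestone dimension $d$, then
$$\Omega\!\left(\frac{d^2}{\varepsilon^2\delta^2}\right)\le N_E^*\le\tilde O\!\left(\frac{d^4}{\varepsilon^2\delta^2}\right),$$
and entry is impossible when $d=\infty$. In contrast, finite VC dimension suffices for entry when the companies can be treated differently.

Next, we show that neither exponent can be improved. Threshold classifiers attain $d^2$ when $\delta\ge2^{-d}$. We construct classes that require $d^4$ when $\delta\le 1/400$ and $\varepsilon$ is not exponentially small in $d$ (Section 4.3; Theorem 4).

Finally, we drop the requirement of an exact tie and measure the incumbent's expected advantage (Section 4.4; Theorem 5). For every class of finite Littlestone dimension, its optimal value is $\Theta(d/(\varepsilon N))$ when $N\ge d^2/\varepsilon^2$. A common standard can thus raise the entrant's scaling exponent from $1/2$ to $1$, and it can do so exactly when $d$ is finite.

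**Technical tool: Standards with short lists.** Random fees separate competing products only if there are not too many of them, and an infinite class can have infinitely many near-optimal models. We construct a single standard under which *every* distribution has at most $\exp(O(d\log(d/\varepsilon)))$ products within $\varepsilon/(4d)$ of the best (Section 4.1; Theorem 2). The construction offers a discount on the consensus of any group of models that mostly agree.

**Discussion.** In our model, a regulator need not relax safety for entrants, or even identify them, to make entry possible. Equal treatment does have a statistical price, which can be infinite for classes that are easy to learn. We return to these implications in Section 5.

### 1.1 Related work

We draw on work about *competition and regulation among model providers* and about *stable learning*.

**Competition and regulation among model providers.** We take the market-entry threshold and the infinite-data incumbent from Jagadeesan et al. [2024]. They fix the form of the regulation and analyze ridge regression. We optimize over regulations and learning algorithms, for binary prediction. Other recent work studies competition among sellers of models [Dasaratha et al., 2025], incentives to invest in safety [Tsoy, 2026], and mechanisms that screen out non-compliant providers [Singh et al., 2026]. In classical markets, a common quality standard can intensify competition by limiting differentiation [Ronnen, 1991].

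**Stable learning.** Finite Littlestone dimension characterizes online learning [Littlestone, 1988] and private learning [Alon et al., 2022]. The bounds for private learning have been sharpened by Ghazi et al. [2021], Lyu [2025], and Moran and Yan [2026]. The same condition characterizes replicable learning, where two runs of an algorithm with shared randomness must usually agree [Impagliazzo et al., 2022; Bun et al., 2023; Hopkins and Moran, 2025].

Replicability does not answer our question, because the incumbent optimizes over the menu and need not run a prescribed algorithm. The difference is large. For constant accuracy and confidence, $2^d$ thresholds can be learned replicably from $\mathrm{poly}(\log^*d)$ samples [Kaplan et al., 2020; Bun et al., 2023]. Entry for the same class takes $\Theta(d^2)$.

Our proofs use several earlier ideas:

- Random fees are in the spirit of the isolation lemma [Mulmuley et al., 1987]. Their analysis is the standard exponential-clock form of correlated sampling, which is also used in replicable learning [e.g., Zhang, 2026].
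- Good sets and the argument that extracts them are due to Malliaris and Shelah [2014]. Iterated majorities of good sets were studied by Malliaris et al. [2025]. Spending $\varepsilon/d$ of accuracy per unit of dimension follows Ghazi et al. [2021].
- Our quadratic lower bound adapts the link between stability and regret [Kalai and Vempala, 2005].
- The fees in Theorem 5 use a martingale construction of the kind that yields regularizers for online learning [Pisier, 1975; Srebro et al., 2011].
- The class in Theorem 4 was suggested by the use of covers to obstruct agreement tests [Dikstein and Dinur, 2024].

## 2 Model

We define the marketplace (Section 2.1), discuss its design (Section 2.2), and state our assumptions and the results that we cite (Section 2.3).

### 2.1 Marketplace with a common standard

**Prediction task.** Let $X$ be a countable set of inputs. Let $H\subseteq\{0,1\}^X$ be a countable class of *safe models*, such as the models whose safety loss is below a fixed threshold. Performance is measured on a distribution $D$ over $X\times\{0,1\}$ by $L_D(h)=\Pr[h(x)\ne y]$.

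A *lottery* $p$ is a distribution over $H$. We write $p(x)=\Pr_{h\sim p}[h(x)=1]$ and $L_D(p)=\mathbb E_{h\sim p}L_D(h)$. A *product* $q=(p,t)$ is a lottery together with a fee $t\ge0$. Consumers evaluate it by $L_D(q)=L_D(p)+t$. For a sample $S$, we write $L_S$ for the loss under its empirical distribution.

**Regulator.** A *standard* $C$ is a nonempty set of products. Let $L_D(C)=\inf_{q\in C}L_D(q)$. The standard is *$\varepsilon$-efficient* if
$$L_D(C)\le\inf_{h\in H}L_D(h)+\varepsilon\quad\text{for every }D.$$
An *$\varepsilon$-policy* is a distribution over $\varepsilon$-efficient standards. The regulator draws $C$ once and publishes it.

**Companies.** The incumbent knows $D$ and obtains loss $L_D(C)$. The entrant sees $C$ and a sample $S\sim D^N$, and picks $\hat q\in C$ by any rule, possibly randomized.

**Definition 1.** The *market-entry threshold* $N_E^*(H,\varepsilon,\delta)$ is the least $N\ge1$ for which some $\varepsilon$-policy and some rule for the entrant satisfy
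$$\Pr\big[L_D(\hat q)\le L_D(C)\big]\ge1-\delta\quad\text{for every }D.\tag{1}$$
It is $\infty$ if there is no such $N$.

**Definition 2.** The *data advantage* is
$$\mathrm{Adv}(H,\varepsilon,N)=\inf\ \sup_D\ \mathbb E\big[L_D(\hat q)-L_D(C)\big],$$
where the infimum is over $\varepsilon$-policies and rules.

### 2.2 Model discussion

**Safety.** Every product is a lottery over safe models, so neither company receives a safety concession. We assume that the regulator knows $H$.

**Fees.** A list of approved models is a standard with zero fees, so our lower bounds cover such lists. Our constructions need only fees $t\le\varepsilon$, and these can be imposed without money if refusals and random guesses are considered safe. On a $2\varepsilon$ fraction of queries, the product refuses (with loss 1) with probability $(1-2\varepsilon)t/\varepsilon$, and guesses otherwise. Its loss becomes $(1-2\varepsilon)(L_D(p)+t)+\varepsilon$, which orders the products as before.

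**Randomization.** The incumbent sees the realized standard before choosing. Randomization only prevents $D$ from being tailored to the standard. If $D$ is drawn from a known prior, some deterministic standard attains our upper bounds on average over that prior.

**Other tasks.** Our upper bounds cover any task with pass/fail ratings. To see this, let $x$ be a query with its grading criterion, let $h(x)$ indicate failure, and set $y=0$.

### 2.3 Assumptions and background

Throughout, $|H|\ge2$, $0<\varepsilon\le1/16$, and $0<\delta\le1/20$. Policies and rules are measurable, and all implicit constants are absolute.

A complete binary tree with inputs at its internal nodes is *shattered* by $H$ if each root-to-leaf path, read as a sequence of labelled examples, agrees with some $h\in H$. The *Littlestone dimension* $\mathrm{Ldim}(H)$ is the supremum of the depths of shattered trees. It is at least the VC dimension, and at most the mistake bound of any deterministic online learner [Littlestone, 1988]. If a class of finite dimension is split into two nonempty parts by the value at one input, one part has smaller dimension.

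We use two published results about a countable class $G$ of binary functions with $\mathrm{Ldim}(G)\le d$, where $d\ge1$. For $z=(x,y)$, write $\ell_z(g)=\mathbf 1[g(x)\ne y]$.

* **(F1)** [Talagrand, 1994]. A sample of size $O((d+\log(1/\delta))/\alpha^2)$ satisfies $\sup_{g}|L_S(g)-L_D(g)|\le\alpha$ with probability at least $1-\delta$. This also holds with the VC dimension in place of $d$.
* **(F2)** [Alon et al., 2021, with the symmetrization of Rakhlin et al., 2015]. There is a constant $c_0\ge1$ such that every random sequence of examples $Z_1,\dots,Z_T$ satisfies
$$\mathbb E\sup_{g\in G}\sum_{i=1}^T\big(\mathbb E[\ell_{Z_i}(g)\mid Z_1,\dots,Z_{i-1}]-\ell_{Z_i}(g)\big)\le c_0\sqrt{dT}.$$

## 3 Warm Up: Finitely Many Safe Models

First consider unequal treatment as a benchmark. If the incumbent alone pays a flat fee $\varepsilon$, then by (F1) the entrant needs $O((\mathrm{VC}(H)+\log(1/\delta))/\varepsilon^2)$ samples. A flat fee charged to both companies has no effect. A fee that varies across models does.

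**Theorem 1.** *If $H$ is finite, then*
$$N_E^*(H,\varepsilon,\delta)=O\!\left(\frac{\log^2(|H|/\delta)}{\varepsilon^2\delta^2}\right).$$

The incumbent's data is valuable because it resolves near-ties between models. Random fees make near-ties unlikely.

*Proof sketch.* We give each model an independent fee from a clipped Gumbel distribution of scale about $\varepsilon/\log(|H|/\delta)$. Apart from clipping, the two companies' choices are then coupled draws from two Gibbs distributions. These draws usually coincide once the entrant's estimation error is small relative to that scale. The full proof is in Appendix A.

## 4 Generalized Analysis of Entry Under a Common Standard

We now turn to arbitrary classes. We present our technical tool (Section 4.1), bound the threshold for every class (Section 4.2), show that the upper bound is sharp (Section 4.3), and derive a scaling law for the data advantage (Section 4.4).

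### 4.1 Technical tool: Standards with short lists

Bounded independent fees fail when infinitely many models are nearly optimal, because many of them will draw almost the lowest fee. The following standard removes this obstacle.

**Theorem 2.** *Let $d=\mathrm{Ldim}(H)<\infty$ and $\Delta=\varepsilon/(2d)$. There is a countable $(\varepsilon/2)$-efficient standard $C_0$ with the following properties.*

*(a) For every $D$, at most $M=(d+1)(128d^2/\varepsilon)^d$ products $q\in C_0$ satisfy $L_D(q)\le L_D(C_0)+\Delta/2$.*

*(b) There is a countable class $G\subseteq\{0,1\}^X$ with $\mathrm{Ldim}(G)\le d$ such that each lottery in $C_0$ is uniformly within $\Delta/64$ of a member of $G$.*

*Proof sketch.* Every large family of models contains a group that is nearly unanimous at each input. We add a product representing the group's consensus, with a discount of $\Delta$, and repeat. The process ends within $d$ rounds. A long list of near-optimal products would then contain a group whose consensus beats the optimum, which is impossible. The full proof is in Appendix B.

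### 4.2 The market-entry threshold of an arbitrary class

**Theorem 3.** *Let $d=\mathrm{Ldim}(H)$. If $d=\infty$, then $N_E^*(H,\varepsilon,\delta)=\infty$. Otherwise,*
$$\left(\frac{d}{256\,\varepsilon\delta}\right)^2\le N_E^*(H,\varepsilon,\delta)\le O\!\left(\frac{d^4\log^2(d/(\varepsilon\delta))}{\varepsilon^2\delta^2}\right).$$

*Proof sketch.* The upper bound adds random fees to $C_0$ (Appendix B). For the lower bound, we walk down a shattered tree and shift the label bias by $4\varepsilon/d$ at each step. Efficiency forces the best product to change substantially at some step. Label noise then makes that shift hard for the entrant to detect (Appendix C).

By Theorems 1 and 3, $N_E^*=\Theta(d^2/(\varepsilon\delta)^2)$ whenever $\log(|H|/\delta)=O(d)$. For example, consider the $2^d$ thresholds on $d$-bit numbers, which have VC dimension 1. Under unequal treatment, the entrant's data requirement does not depend on $d$. Under equal treatment, it is quadratic in $d$. For thresholds on the rationals, it is infinite.

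### 4.3 Classes with a quartic threshold

The upper bound in Theorem 3 pays for $d$ twice: it divides the fee budget among $d$ rounds, and it separates exponentially many products within one round. Some classes force every policy to pay both costs.

**Theorem 4.** *For every sufficiently large $d$, there is a finite class $H$ with $\mathrm{Ldim}(H)\le d$ such that, for all $\varepsilon\in[2^{-d/15},1/16]$ and $\delta\le1/400$,*
$$N_E^*(H,\varepsilon,\delta)=\Omega\!\left(\frac{d^4}{\varepsilon^2\delta^2}\right).$$

*Proof sketch.* We place a choice among $2^{\Theta(d)}$ alternatives at each node of an expander with $\Theta(d)$ layers. Random permutations identify the alternatives at adjacent nodes, and high girth keeps the Littlestone dimension linear. Expansion forces the standard to treat the alternatives at a typical node equally, up to $O(\varepsilon/d)$. Entry forces differences of order $d/(\delta\sqrt N)$, even when the standard uses lotteries. The full proof is in Appendix D.

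### 4.4 A scaling law for the data advantage

Consumers may overlook a small difference in loss, so we also study the size of the incumbent's lead. Here the Littlestone dimension determines the answer up to a constant for every class, once $N$ is large.

**Theorem 5.** *Let $d=\mathrm{Ldim}(H)$, which may be infinite. For every $N\ge1$,*
$$\min\left(\frac1{64\sqrt N},\ \frac d{1024\,\varepsilon N}\right)\le\mathrm{Adv}(H,\varepsilon,N)\le\frac{6c_0^2\,d}{\varepsilon N}.$$
*The upper bound holds with a deterministic standard.*

In particular, $\mathrm{Adv}=\Theta(d/(\varepsilon N))$ for $N\ge d^2/\varepsilon^2$. The unregulated market is $\varepsilon$-efficient for every $\varepsilon>0$, so its data advantage is at least $1/(64\sqrt N)$. The lower bound is proved in Appendix C and the upper bound in Appendix E.

## 5 Discussion

We showed that one standard, applied to both companies, can permit entry exactly when the safe class has finite Littlestone dimension. The mechanism differs from that of unequal scrutiny. Unequal scrutiny handicaps the incumbent, whereas a common standard makes the incumbent's fine knowledge of the distribution irrelevant to its choice. One consequence is that numerical precision, which may not affect how hard a class is to learn, can determine whether a market can be opened on equal terms.

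**Limitations.** Our results are statistical, and the standards that we construct need not be efficiently computable. The lower bounds use distributions with label noise. We treat binary losses, so our theorems do not cover the regression model of Jagadeesan et al. [2024]. It also remains open which property of a class determines where its threshold lies between $d^2$ and $d^4$.

## A Proofs for Section 3

Given $M\ge1$ and a width $b>0$, let $\Lambda=\ln(8M/\delta)$ and $\eta=2\Lambda/b$. For each product $q$, draw an independent $E_q\sim\mathrm{Exp}(1)$ and define the surcharge
$$\xi_q=\frac{\Lambda+\mathrm{clip}_{[-\Lambda,\Lambda]}(\ln E_q)}{\eta}\in[0,b].$$

**Lemma 6.** *Fix $D$ and a nonempty set $Q$ of at most $M$ products. Let $S\sim D^N$ with $N\ge(4\eta/\delta)^2$. With probability at least $1-\delta/2$, the functions $L_D(q)+\xi_q$ and $L_S(q)+\xi_q$ have the same unique minimizer on $Q$.*

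*Proof.* Since $\Pr[|\ln E_q|>\Lambda]\le2e^{-\Lambda}$, clipping occurs on $Q$ with probability at most $\delta/4$. It suffices to show that the unclipped minimizers, which are almost surely unique, differ with probability at most $\delta/4$.

Let $a_q\propto e^{-\eta L_D(q)}$ sum to one. Let $a'_q=a_qe^{U_q}$, where $U_q=\eta(L_D(q)-L_S(q))$. The unclipped minimizers are those of $E_q/a_q$ and $E_q/a'_q$. Given $S$, product $q$ minimizes both exactly when $E_j\ge E_q\max(a_j/a_q,a'_j/a'_q)$ for all $j\ne q$. This event has probability
$$\frac1{\sum_j\max(a_j/a_q,\,a'_j/a'_q)}\ge\frac{\min(a_q,a'_q)}{\sum_j\max(a_j,a'_j)}.$$
Sum over $q$ and use $\sum_j\max(a_j,a'_j)\ge1$. The minimizers differ with conditional probability at most $\sum_q|a_q-a'_q|=\sum_qa_q|e^{U_q}-1|$.

By Jensen's inequality and Hoeffding's lemma,
$$\mathbb E(e^{U_q}-1)^2\le e^{\eta^2/(2N)}-1\le\eta^2/N.$$
The minimizers therefore differ with probability at most $\eta/\sqrt N\le\delta/4$. ∎

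*Proof of Theorem 1.* Take $M=|H|$, $b=\varepsilon$, and $C=\{(h,\xi_h):h\in H\}$. This standard is always $\varepsilon$-efficient. Let the entrant minimize $L_S$ over $C$, and apply Lemma 6. ∎

## B Proofs of Theorem 2 and the upper bound in Theorem 3

Let $\theta=\varepsilon/(128d^2)$, so that $d\theta=\Delta/64$. Call a finite set $B\subseteq\{0,1\}^X$ *good* if $|B|\ge2$ and, at every input, fewer than $\theta|B|$ members take the minority value. Write $\mathrm{maj}(B)$ for its pointwise majority. Two members differ somewhere, so a good set has $|B|>1/\theta$. Define the countable classes
$$G_0=H,\qquad G_{r+1}=\{\mathrm{maj}(B):B\subseteq G_r\text{ good}\},\qquad G=\bigcup_rG_r.$$

**Lemma 7.** *(i) $\mathrm{Ldim}(G)\le d$. (ii) $G_{d+1}=\emptyset$. (iii) Every subset of $G$ with more than $\theta^{-d}$ members contains a good set.*

*Proof.* Let $g=\mathrm{maj}(B)\in G_{r+1}$. On any set of at most $d+1$ inputs, at least $(1-(d+1)\theta)|B|\ge2$ members of $B\subseteq G_r$ agree with $g$. We call this the extension property.

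(i) By induction on $r$, every labelling of at most $d+1$ inputs realized by $G$ is realized by $H$. A tree of depth $d+1$ shattered by $G$ would thus be shattered by $H$.

(ii) Suppose that $G_{d+1}\ne\emptyset$. We build a tree in which the path to each node of depth $k$ agrees with a member of $G_{d+1-k}$. At a node of depth $k\le d$, the extension property gives two distinct members of $G_{d-k}$ that agree with the path. Label the node with an input where they differ. The result is a tree of depth $d+1$ shattered by $G_0=H$, a contradiction.

(iii) Start with a finite subset of size greater than $\theta^{-d}$. If the current set is not good, some input splits it into two parts that each hold at least a $\theta$ fraction. Pass to a part of smaller Littlestone dimension. After $k\le d$ steps, the set has more than $\theta^{k-d}\ge1$ members and dimension at most $d-k$. A set with two members has positive dimension, so the process stops at a good set. ∎

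*Proof of Theorem 2.* For $g\in G_0$, let $p_{0,g}$ be the point mass at $g$. For $g\in G_{r+1}$, fix a good set $B\subseteq G_r$ with majority $g$, and let $p_{r+1,g}$ be the average of $p_{r,h}$ over $h\in B$. By induction, $|p_{r,g}(x)-g(x)|\le r\theta$ for all $x$. Define
$$C_0=\big\{(p_{r,g},\,(d-r)\Delta):0\le r\le d,\ g\in G_r\big\}.$$
This standard contains $(h,\varepsilon/2)$ for every $h\in H$, so it is $(\varepsilon/2)$-efficient. Part (b) follows from Lemma 7(i).

Suppose that (a) fails for some $D$. Then for some $r$, more than $\theta^{-d}$ members of $G_r$ have products with loss at most $L_D(C_0)+\Delta/2$. These members include a good set $B$. Its majority $g$ lies in $G_{r+1}$, so $r+1\le d$. At every input, $p_{r+1,g}$ is within $(2d+1)\theta\le3\Delta/64$ of the average of $p_{r,h}$ over $h\in B$. Its fee is lower by $\Delta$. Its product therefore has loss at most
$$L_D(C_0)+\Delta/2+3\Delta/64-\Delta<L_D(C_0),$$
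a contradiction. ∎

*Proof of the upper bound in Theorem 3.* Add to $C_0$ the surcharges of Appendix A, with $b=\Delta/4$ and with $M$ from Theorem 2. The resulting standard $C$ is always $\varepsilon$-efficient. The entrant picks a minimizer of $L_S$ over $C$, or an arbitrary product if there is none.

Fix $D$, and let $Q$ be the list in Theorem 2(a). It does not depend on the surcharges. Being finite, it contains a minimizer $q_0$ of $L_D$ over $C_0$. Every $q\in C_0\setminus Q$ satisfies
$$L_D(q)+\xi_q>L_D(q_0)+\xi_{q_0}+\Delta/4.$$

By (F1), $O((d+\log(1/\delta))/\Delta^2)$ samples give $|L_S-L_D|\le\Delta/16$ on $G$ with probability at least $1-\delta/2$. By Theorem 2(b), $|L_S-L_D|\le\Delta/8$ then holds on $C_0$. On this event, both companies choose from $Q$.

By Lemma 6, their choices within $Q$ coincide with probability at least $1-\delta/2$ once $N\ge(4\eta/\delta)^2$. Here $\eta=16d\Lambda/\varepsilon$ and $\Lambda=O(d\log(d/\varepsilon)+\log(1/\delta))$, which gives the stated bound. ∎

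## C Proofs of the lower bounds in Theorems 3 and 5

For $w\in\ell_1(X)$, let $\langle w,p\rangle=\sum_xw(x)p(x)$ and define the convex functions
$$V_C(w)=\sup_{(p,t)\in C}\big(\langle w,p\rangle-t\big),\qquad V_H(w)=\sup_{h\in H}\langle w,h\rangle.$$
Let $w_D(x)=D(x,1)-D(x,0)$. Then $L_D(p)=\Pr_D[y=1]-\langle w_D,p\rangle$, so a product is optimal for $D$ exactly when it attains $V_C(w_D)$. Every $w$ with $\|w\|_1\le1$ equals $w_D$ for some $D$. An $\varepsilon$-efficient standard thus satisfies
$$V_H(w)-\varepsilon\le V_C(w)\le V_H(w)\qquad(\|w\|_1\le1).\tag{2}$$
Throughout this appendix, $s=1/(4\sqrt N)$.

**Lemma 8.** *If $\|w\|_1\le1/2$ and $\|w-w'\|_1\le2s$, there are $D,D'$ with $w_D=w$, $w_{D'}=w'$, and $\mathrm{TV}(D^N,D'^N)\le1/2$.*

*Proof.* Let $u=w'-w$ and $\rho=\|u\|_1\le1/2$. We may assume $\rho>0$. Define the input distribution
$$P(x)=|w(x)|+(1-\|w\|_1)\,|u(x)|/\rho,$$
which dominates both $|w|$ and $|w'|$. Let $D$ give masses $(P(x)\pm w(x))/2$ to $(x,1)$ and $(x,0)$, and define $D'$ in the same way from $w'$. Then $D(x,y)\ge|u(x)|/(4\rho)$ and $|D'(x,y)-D(x,y)|=|u(x)|/2$. Hence $\mathrm{KL}(D'\|D)\le\chi^2(D'\|D)\le2\rho^2$. Pinsker's inequality gives $\mathrm{TV}(D^N,D'^N)\le\rho\sqrt N\le1/2$. ∎

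The next two lemmas pull in opposite directions. Entry makes $V_C$ locally affine with high probability, while efficiency forces it to bend.

**Lemma 9.** *Suppose that a policy and a rule satisfy (1) with $N$ samples. If $\|w\|_1,\|w'\|_1\le1/2$, then*
$$\Pr_C\big[V_C\text{ is not affine on the segment }[w,w']\big]\le4\delta\max\big(1,\ 4\sqrt N\,\|w-w'\|_1\big).$$

*Proof.* First suppose that $\|w-w'\|_1\le2s$, and take $D,D'$ from Lemma 8. If one product is optimal at both endpoints, convexity makes $V_C$ affine on the segment. So when $V_C$ is not affine, no choice succeeds under both $D$ and $D'$. For such a $C$, the entrant's two failure probabilities sum to at least $1-\mathrm{TV}(D^N,D'^N)\ge1/2$. Their sum has expectation at most $2\delta$, which gives the bound $4\delta$.

Otherwise, divide the segment into $k=\lceil\|w-w'\|_1/s\rceil$ equal pieces. Apply the first case to the $k-1$ unions of two adjacent pieces. A function that is affine on all of these overlapping segments is affine on $[w,w']$. ∎

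Write $e_x$ for the unit vector at $x$, and let
$$\kappa_C(w,x)=V_C(w+se_x)+V_C(w-se_x)-2V_C(w).$$

**Lemma 10.** *Suppose that $H$ shatters a tree of depth $d\ge1$, and let $a=4\varepsilon/d$. For every $\varepsilon$-policy, there are $x$ and $w$ with $\|w\|_1\le1/4$ and $\mathbb E\,\kappa_C(w,x)\ge\frac14\min(s,s^2/a)$.*

*Proof.* Let $\Phi=\mathbb EV_C$. Follow a uniformly random path $(x_1,y_1),\dots,(x_d,y_d)$ in the tree, and put $w_i=a\sum_{j\le i}(2y_j-1)e_{x_j}$. Then $\|w_i\|_1\le ia\le1/4$. Some model agrees with the path, so $\mathbb EV_H(w_d)\ge ad/2=2\varepsilon$. By (2), $\mathbb E\Phi(w_d)-\Phi(0)\ge\varepsilon$.

At some node, the conditional expected increment of $\Phi$ is therefore at least $\varepsilon/d=a/4$. Let $x$ be the input at this node and $\bar w$ the current vector, so that $\|\bar w\|_1\le1/4-a$. The function $f(u)=\Phi(\bar w+ue_x)$ satisfies $f(a)+f(-a)-2f(0)\ge a/2$.

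Let $k=\lceil a/s\rceil$. The function $f(u)+f(-u)-2f(0)$ is convex and vanishes at $0$. Thus
$$\frac{ks}2\le f(ks)+f(-ks)-2f(0)=\sum_{|j|<k}(k-|j|)\;\mathbb E\,\kappa_C(\bar w+jse_x,\,x).$$
The weights sum to $k^2$, so one of the expectations is at least $s/(2k)\ge\frac14\min(s,s^2/a)$. Since $|j|s<a$, the corresponding vector has norm at most $1/4$. ∎

*Proof of the lower bound in Theorem 3.* Suppose that (1) holds, and take $w,x$ from Lemma 10. The slopes of $V_C$ in direction $e_x$ lie in $[0,1]$, so $\kappa_C(w,x)\le s$. By Lemma 9 applied to $w\pm se_x$, it is nonzero with probability at most $4\delta$. Hence $\min(1,s/a)\le16\delta<1$, which rearranges to $\sqrt N\ge d/(256\varepsilon\delta)$. If $\mathrm{Ldim}(H)=\infty$, this holds for every $d$. ∎

*Proof of the lower bound in Theorem 5.* Take $w,x$ from Lemma 10, and take $D,D'$ from Lemma 8 for $w\pm se_x$. For every $q\in C$,
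$$\big(L_D(q)-L_D(C)\big)+\big(L_{D'}(q)-L_{D'}(C)\big)\ge\kappa_C(w,x),$$
and both terms are nonnegative. Integrate against $\min(D^N,D'^N)$, which has mass at least $1/2$, and average over $C$. One of the two distributions has expected gap at least $\frac14\mathbb E\kappa_C(w,x)\ge\frac1{16}\min(s,s^2/a)$. This is the stated bound. For infinite dimension, let $d\to\infty$. ∎

## D Proof of Theorem 4

Let $n=\lfloor(d-1)/14\rfloor$, $K=2^{13n}$, and $m=2^{9n}$. For large $d$ we have $n\ge d/15$, so $\varepsilon\ge2^{-n}$. An *$m$-set* is a subset of $[K]$ of size $m$.

### D.1 The class

**Lemma 11.** *For some multiple $W$ of 20, there is a graph with layers $0,\dots,n$ of $W$ nodes each, with edges only between consecutive layers and a permutation of $[K]$ on each edge, that has the following properties.*

*(G1) There is no cycle of length at most $4n$.*

*(G2) Let $k<n$. Let $Z$ be a set of at least $W/20$ nodes in layer $k+1$, with an $m$-set $T_z$ for each $z\in Z$. Then, with fewer than $W/20$ exceptions, each node $u$ in layer $k$ satisfies the following: for every $m$-set $T$, some edge from $u$ to a node $z\in Z$ has a permutation that maps $T_z$ onto $T$.*

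*Proof.* We use the deletion method. Let $J=\binom Km$. Include each possible edge independently with probability $R/W$, and give it a uniformly random permutation.

Fix $k$, $Z$, and $(T_z)$. The nodes of layer $k$ are exceptions independently, each with probability at most $\beta=Je^{-R/(20J)}$. There are at most $n(J+1)^W$ choices of $k$, $Z$, and $(T_z)$. The probability that some choice has at least $W/40$ exceptions is thus at most $n(J+1)^W2^W\beta^{W/40}$. Fix $R$ so large that this tends to $0$ as $W\to\infty$.

The expected number of cycles of length at most $4n$ is at most $\sum_{l\le4n}((n+1)R)^l$, which does not depend on $W$. For large $W$, some outcome therefore has fewer than $W/40$ short cycles, and fewer than $W/40$ exceptions for every choice. Delete one edge from each short cycle. Each deletion adds at most one exception. ∎

Say that $z$ is *below* $u$ if $z=u$ or some path from $u$ to $z$ increases the layer at every step. By (G1) this path is unique, so the nodes below $u$ form a tree. Composing the permutations along the path transports each *address* $a\in[K]$ at $z$ to an address at $u$.

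The class $H$ has one model $h_{z,a}$ for each node $z$ and address $a$. There is one input $x_{u,T}$ for each node $u$ and set $T\subseteq[K]$. We set $h_{z,a}(x_{u,T})=1$ exactly when $z$ is below $u$ and the transport of $a$ to $u$ lies in $T$.

**Lemma 12.** $\mathrm{Ldim}(H)\le14n+1\le d$.

*Proof.* Suppose that two nodes are both below $u$ and both below $u'$. They are joined by a path of length at most $2n$ in each of the two trees, and by (G1) these paths coincide. The top node of this path is also below $u$ and $u'$. It follows that the nodes below both $u$ and $u'$, if there are any, are exactly the nodes below a single node $u''$.

We give an online learner for an unknown target $h_{z,a}$. It predicts 0 until its first mistake, which reveals a node $u$ with $z$ below $u$. It then maintains such a node $u$, together with a set $A\subseteq[K]$ that contains the target's address at $u$. On input $x_{u',T}$, there are two cases.

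* If $u$ is below $u'$, the address at $u$ determines the label. The learner predicts by majority vote over $A$. A mistake removes at least half of $A$.
* Otherwise, it predicts 0. A mistake shows that $z$ is below $u''$, which is in a later layer than $u$. The learner moves to $u''$ and transports $A$ there bijectively.

The number of mistakes is at most $1+\log_2K+n=14n+1$. ∎

For a node $u$ and a lottery $p$, define $\mu_p\in\mathbb R^K$ by $\mu_p(a)=p(x_{u,\{a\}})$. This is a *subprobability vector*: it is nonnegative and sums to at most one. Given an $\varepsilon$-efficient standard $C$, let
$$U_u(v)=\sup_{(p,t)\in C}\big(\langle v,\mu_p\rangle-8t\big),\qquad v\in\mathbb R^K.$$
This function is convex, its subgradients are subprobability vectors, and $U_u(0)\le0$. For nonempty $T$, (2) gives $U_u(\mathbf 1_T)=8V_C(e_{x_{u,T}}/8)\in[1-8\varepsilon,1]$. Let $\mathrm{hi}(u)$ and $\mathrm{lo}(u)$ be the maximum and minimum of $U_u(\mathbf 1_T)$ over $m$-sets $T$.

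### D.2 Efficiency limits variation at most nodes

**Lemma 13.** *For every $\varepsilon$-efficient standard, at most one fifth of the nodes in layers $0,\dots,n-1$ have $\mathrm{hi}(u)-\mathrm{lo}(u)>80\varepsilon/n$.*

*Proof.* Suppose that an edge from $u$ to a node $z$ in the next layer maps $T_z$ onto $T$. Then $h(x_{u,T})\ge h(x_{z,T_z})$ for every $h\in H$, so $U_u(\mathbf 1_T)\ge U_z(\mathbf 1_{T_z})$.

Let $\gamma_k$ be the $(W/20)$-th largest value of $\mathrm{hi}$ in layer $k$. Apply (G2) to the nodes of layer $k+1$ with $\mathrm{hi}\ge\gamma_{k+1}$, using their maximizing sets. It shows that fewer than $W/20$ nodes in layer $k$ have $\mathrm{lo}<\gamma_{k+1}$. Also, fewer than $W/20$ have $\mathrm{hi}>\gamma_k$. So at least nine tenths of layer $k$ satisfies
$$\gamma_{k+1}\le\mathrm{lo}(u)\le\mathrm{hi}(u)\le\gamma_k.$$
In particular, $(\gamma_k)$ is nonincreasing. Its total decrease is at most $8\varepsilon$, so at most $n/10$ layers have $\gamma_k-\gamma_{k+1}>80\varepsilon/n$. The two exceptional fractions sum to at most $1/5$. ∎

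### D.3 Entry forces variation at every node

**Lemma 14.** *Let $n$ be sufficiently large and $2^{-2n}\le\sigma\le1/2$. Let $U:\mathbb R^K\to\mathbb R$ be a random convex function whose subgradients are subprobability vectors, with $U(0)\le0$ and $U(\mathbf 1_T)\ge1/2$ for nonempty $T$. Suppose that, for each pair $v,v'$ with $\|v\|_\infty\le3/2$ and $\|v-v'\|_\infty\le\sigma$, the function $U$ is affine on $[v,v']$ with probability at least $0.99$. Then, with probability at least $1/3$,*
$$\max_{|T|=m}U(\mathbf 1_T)-\min_{|T|=m}U(\mathbf 1_T)\ge n\sigma/16.$$

*Proof.* Independently of $U$, draw angles $\phi_1,\dots,\phi_K$ independently and uniformly on the circle. Let $\phi'_a=\phi_a\pm\sigma$ with independent fair signs. The pair $(\phi,\phi')$ is exchangeable. Put $v_a=\cos\phi_a$ and $v'_a=\cos\phi'_a$. Let $T^+$ and $T^-$ be the sets of $a$ for which $\phi_a$ is within $\sigma$ of $0$ and of $\pi$, respectively. We bound $U(v)$ from above and below.

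*Step 1: With probability at least $0.99-o(1)$, $U(v)\le\max_{|T|=m}U(\mathbf 1_T)+\sigma$.*

Both $v$ and $v'$ have densities, so $U$ is almost surely differentiable at both points. Let $\mu=\nabla U(v)$ and $\mu'=\nabla U(v')$. If $U$ is affine on $[v,v']$, its tangent plane at $v$ also touches it at $v'$, and so $\mu=\mu'$. This has probability at least $0.99$.

Obtain $\bar\mu$ from $\mu$ by setting all entries larger than $1/m$ to zero, so that $\|\bar\mu\|_2^2\le1/m$. Given $U$ and $\phi$, the quantity
$$\langle\bar\mu,v'\rangle-\cos\sigma\,\langle\bar\mu,v\rangle=\sin\sigma\sum_a\mp\,\bar\mu_a\sin\phi_a$$
has mean zero and variance at most $\sigma^2/m$. By Chebyshev's inequality, its absolute value exceeds $\sigma^3/4$ with probability at most $16/(\sigma^4m)\le16\cdot2^{-n}$. The same holds with the roles of $\phi$ and $\phi'$ exchanged.

When both bounds hold and $\mu=\mu'$, we obtain
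$$(1-\cos\sigma)\max\big(|\langle\bar\mu,v\rangle|,|\langle\bar\mu,v'\rangle|\big)\le\sigma^3/4.$$
Since $1-\cos\sigma\ge\sigma^2/4$, this gives $|\langle\bar\mu,v\rangle|\le\sigma$. Let $T$ be an $m$-set containing every $a$ with $\mu_a>1/m$. Then $\langle\mu,v\rangle\le\langle\mu,\mathbf 1_T\rangle+\sigma$, and so
$$U(\mathbf 1_T)\ge U(v)+\langle\mu,\mathbf 1_T-v\rangle\ge U(v)-\sigma.$$

*Step 2: With probability at least $0.4$, $U(v)\ge U(\mathbf 1_{T^+})-6\sigma$.*

Condition on $U$ and $T^+$, and let $\nu$ be a subgradient of $U$ at $\mathbf 1_{T^+}$. We split $\langle\nu,v-\mathbf 1_{T^+}\rangle$ into three parts.

* The coordinates in $T^+$ contribute at least $-\sigma^2/2$.
* Each other coordinate lies in $T^-$ with probability $\sigma/(\pi-\sigma)\le\sigma/2$. By Markov's inequality, $T^-$ contributes at least $-5\sigma$ with probability at least $0.9$.
* Given $T^-$ as well, the remaining contribution is symmetric about zero. It is nonnegative with probability at least $1/2$.

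The claim follows from the subgradient inequality.

*Step 3: With probability at least $0.98-o(1)$, $U(\mathbf 1_{T^+})\ge\min_{|T|=m}U(\mathbf 1_T)+n\sigma/8$.*

The size of $T^+$ is binomial with mean $K\sigma/\pi\ge2^{11n}/\pi$. So $|T^+|\ge2^nm$ with probability $1-o(1)$. In that case, choose a subset of size $2^nm$, independently of $U$, and halve it $n$ times. This gives a binary tree of sets whose leaves are $m$-sets.

Consider a set $A\cup A'$ in this tree with halves $A$ and $A'$. Let $v_\pm=\mathbf 1_{A\cup A'}\pm\frac\sigma2(\mathbf 1_A-\mathbf 1_{A'})$. The function $U$ is monotone, since its subgradients are nonnegative. Monotonicity and convexity give
$$U(v_+)\ge U\big((1+\tfrac\sigma2)\mathbf 1_A\big)\ge U(\mathbf 1_A)+\tfrac\sigma2\big(U(\mathbf 1_A)-U(0)\big)\ge U(\mathbf 1_A)+\tfrac\sigma4.$$
Likewise, $U(v_-)\ge U(\mathbf 1_{A'})+\sigma/4$. If $U$ is affine on $[v_+,v_-]$, then
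$$U(\mathbf 1_{A\cup A'})\ge\tfrac12\big(U(\mathbf 1_A)+U(\mathbf 1_{A'})\big)+\sigma/4.$$
If it is not, monotonicity gives the same inequality without the last term.

Sum, over the $n$ levels of the tree, the fraction of sets at which $U$ is not affine. This sum has mean at most $n/100$, so it is at most $n/2$ with probability at least $0.98$. Averaging the inequalities down the tree proves the claim.

All three steps hold together with probability at least $0.37-o(1)\ge1/3$. They give a difference of at least $n\sigma/8-7\sigma\ge n\sigma/16$. ∎

### D.4 Combining the two bounds

*Proof of Theorem 4.* Let $\sigma=2000\varepsilon/n^2$, which lies in $[2^{-2n},1/2]$ for large $n$. Suppose that an $\varepsilon$-policy and a rule satisfy (1), and that $\delta\sigma\sqrt N\le1/400$. We verify the affinity hypothesis of Lemma 14 for $U_u$ at each node $u$.

Decomposing the positive and negative parts into level sets, write any $v\in\mathbb R^K$ as $\sum_Tc_T\mathbf 1_T$ with $\sum_T|c_T|\le2\|v\|_\infty$. Put $w[v]=\frac18\sum_Tc_Te_{x_{u,T}}$. Then $\|w[v]\|_1\le\|v\|_\infty/4$, and $8\langle w[v],p\rangle=\langle v,\mu_p\rangle$ for every lottery $p$.

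Given $v,v'$ as in Lemma 14, let $w=w[v]$ and $w'=w+w[v'-v]$. Both have norm at most $1/2$, and $\|w-w'\|_1\le\sigma/4$. The function $U_u$ along $[v,v']$ equals $8V_C$ along $[w,w']$. By Lemma 9, it fails to be affine with probability at most $4\delta\max(1,\sigma\sqrt N)\le0.01$.

By Lemma 14, each node has $\mathrm{hi}(u)-\mathrm{lo}(u)\ge125\varepsilon/n$ with probability at least $1/3$. Averaging over the nodes in layers $0,\dots,n-1$ contradicts Lemma 13. Hence $\sqrt N>1/(400\delta\sigma)$, and so $N=\Omega(d^4/(\varepsilon\delta)^2)$. ∎

## E Proof of the upper bound in Theorem 5

Assume $d<\infty$, and let $T=\lfloor\varepsilon^2N^2/(4c_0^2d)\rfloor$. If $T=0$, the claimed bound exceeds 1 and the unregulated market attains it. Otherwise, let $R=c_0\sqrt{dT}$ and $c=2R/(NT)$. Then $2R/N\le\varepsilon$. Since $T\ge\varepsilon^2N^2/(8c_0^2d)$, we also have $Nc\le6c_0^2d/(\varepsilon N)$.

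**The standard.** A *plan* consists of a random sequence of examples $Z_1,Z_2,\dots$ with any joint law, a bounded stopping time $\tau\ge0$, and a model $h\in H$ chosen as a function of $Z_1,\dots,Z_\tau$. For $g\in H$, let
$$Y_k(g)=\sum_{i\le k}\big(\ell_{Z_i}(g)-\mathbb E[\ell_{Z_i}(g)\mid Z_1,\dots,Z_{i-1}]\big).$$
The plan defines a product whose lottery is the law of $h$ and whose fee is
$$t=\varepsilon+\mathbb E\big[c\tau+\tfrac2NY_\tau(h)\big].$$
Let $C$ be the set of all such products.

To see that $t\ge0$, split $Y_\tau$ into blocks of $T$ steps. Block $k\ge0$ vanishes unless $\tau>kT$. Conditional on the earlier blocks, (F2) applies to it, because we can continue the sequence deterministically after time $\tau$. Therefore
$$\mathbb E\sup_g\big(-Y_\tau(g)\big)\le R\sum_{k\ge0}\Pr[\tau>kT]\le R\,(1+\mathbb E\tau/T),$$
and $t\ge\varepsilon-2R/N\ge0$. Plans with $\tau=0$ give the products $(h,\varepsilon)$, so $C$ is $\varepsilon$-efficient.

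**The entrant's gap.** For bounded $f:H\to\mathbb R$, let $\Psi(f)=\inf_{(p,t)\in C}(\mathbb E_{h\sim p}f(h)+t)$. Thus $\Psi(L_D)=L_D(C)$. One possible plan draws $Z_1\sim D$ and then follows a near-optimal plan for $f+\frac2N(\ell_{Z_1}-L_D)$. This shows that
$$\Psi(f)\le c+\mathbb E_{Z\sim D}\,\Psi\big(f+\tfrac2N(\ell_Z-L_D)\big).$$
(To keep $\tau$ bounded, continue only after a finite set of values of $Z_1$, and let the probability of this set tend to one.) Applying the inequality $N$ times, starting from $f=L_D$, gives
$$\Psi(L_D)\le Nc+\mathbb E_S\,\Psi(2L_S-L_D).\tag{3}$$

Fix $\zeta>0$, and let the entrant pick $\hat q$ with $L_S(\hat q)\le\Psi(L_S)+\zeta$. The expectation of an infimum is at most the infimum of the expectations, so $\mathbb EL_S(\hat q)\le\Psi(L_D)+\zeta$. Evaluating at $\hat q$ also gives $\Psi(2L_S-L_D)\le2L_S(\hat q)-L_D(\hat q)$. Substituting both bounds into (3) yields
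$$\mathbb EL_D(\hat q)-L_D(C)\le Nc+2\zeta$$
for every $D$. Letting $\zeta\to0$ completes the proof. ∎
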